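# The Travelling Salesman Problem on Permuted Monge Matrices: A Short Proof for Multitrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burkard, Deĭneko and Woeginger (1999) proved that, for superadditive branch weights, a spanning tree of minimum branch weight in a Eulerian multitree $(V,E)$ can be found in $O(|V|^3+|V||E|)$ time. We give a short, self-contained proof, which also lowers the bound to $O(|V||E|)$. It uses two elementary reductions: either two leaves are merged, or all sons of a vertex are deleted. By the classical theory of subtour patching, the travelling salesman problem on a permuted Monge matrix can then be solved in $O(mn)$ time, provided that the Monge permutation is given and its patching graph is a multitree. Here $n$ is the number of cities and $m$ the number of subtours of that permutation.

**Keywords:** travelling salesman problem, Monge matrix, subtour patching, spanning tree, multitree

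## 1. Introduction

In the *travelling salesman problem (TSP)*, an $n\times n$ cost matrix $C=(c_{ij})$ is given, and one seeks a cyclic permutation $\phi$ of the cities $1,\dots,n$ with smallest cost

$$F(\phi)=\sum_{i=1}^n c_{i\phi(i)}.$$

The problem is NP-hard, but it becomes tractable for several classes of structured matrices; see Gilmore et al. (1985) and Burkard et al. (1998). We call $C$ a *Monge matrix* if $c_{ik}+c_{jl}\le c_{il}+c_{jk}$ whenever $i<j$ and $k<l$. We call it a *permuted Monge matrix* if $(c_{i\sigma(j)})$ is a Monge matrix for some permutation $\sigma$.

On permuted Monge matrices the TSP is still NP-hard (Sarvanov, 1980). The *subtour patching* method of Gilmore and Gomory (1964) and Burdyuk and Trofimov (1976) turns it into a spanning tree problem in the *patching graph* of $\sigma$. In this problem a run of consecutive edges, called a *branch*, weighs at least as much as its parts together. Gaikov (1980) treated patching graphs that are multistars or multitrees. Burkard et al. (1999) reworked his theory, and their main result (Theorem 5.1) solves the spanning tree problem on multitrees in $O(|V|^3+|V||E|)$ time. Later work on patching includes Deĭneko et al. (2005) and Baki and Kabadi (2007). We know of no later simplification or improvement of the result on multitrees.

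The proof of Burkard et al. has three layers. A covering problem in directed multigraphs is solved by a recursive contraction algorithm. Multistars are translated into this covering problem. Finally, a dynamic program with five arrays per vertex handles multitrees by solving many multistar problems at each vertex.

We replace these layers by one induction on the number of vertices, and obtain the bound $O(|V||E|)$. Look at a cheapest edge of each son of a deepest inner vertex. If one of these edges would form a branch with an edge to another son, the two sons can be merged. If none would, then at most one son has any reason to avoid its cheapest edge, and its only alternative is its second cheapest edge. In that case all the sons can be deleted.

Some ingredients are borrowed. The decomposition of the Eulerian path into simple paths and the bottom-up order come from Burkard et al. (1999). Selecting cheapest edges and contracting conflicts is the idea of Gaikov's algorithm, which we know through their account. It is also the idea of the optimum branching algorithm of Chu and Liu (1965) and Edmonds (1967). The new point is that both of our reductions lead to a smaller problem of the same kind, so that no auxiliary problem is needed.

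Section 2 states the spanning tree problem and recalls its connection with the TSP. Section 3 proves the two reductions, and Section 4 combines them into the algorithm. Section 5 contains a short discussion.

## 2. Spanning trees and subtour patching

### 2.1. Multitrees

A multigraph is a *multitree* if deleting its loops and keeping one edge from every class of parallel edges leaves a tree, the *underlying tree*. The words *leaf*, *father* and *son* refer to this tree. We regard spanning trees as edge sets. A spanning tree of a multitree consists of one edge from every class of parallel non-loop edges; in particular, it has exactly one edge at every leaf. We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$.

### 2.2. Branch weights

Let $G=(V,E)$ be a multigraph whose edges $1,\dots,r$, in this order, form a Eulerian path. Every interval $\{i,\dots,j\}$ of edges has a real weight $w_{ij}$, and these weights are *superadditive*:

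$$w_{ij}\ge w_{ik}+w_{k+1,j}\qquad\text{for } i\le k<j. \tag{1}$$

The *branches* of a spanning tree are the maximal intervals contained in it. Its *branch weight* is the sum of their weights. The problem *B-MST* asks for a spanning tree of minimum branch weight. As usual, reading a weight, an addition and a comparison each take constant time.

### 2.3. The patching graph

The facts in this subsection serve only for the application to the TSP in Corollary 4.2.

Let $(c_{i\sigma(j)})$ be a Monge matrix. The vertices of the *patching graph* $G_\sigma$ are the subtours (cycles) of $\sigma$. For $1\le i<n$, edge $i$ joins the subtour containing city $i$ to the subtour containing city $i+1$. These edges form a Eulerian path.

A cycle on the cities $i,\dots,j+1$ is *pyramidal* if it goes from $i$ to $j+1$ through increasing cities and returns through decreasing ones. Let $\phi_{ij}$ be such a cycle that minimizes $F(\sigma\circ\phi_{ij})$, and put $w_{ij}=F(\sigma\circ\phi_{ij})-F(\sigma)$. The following known results are collected in Section 2 of Burkard et al. (1999).

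**Proposition 2.1** (Burdyuk and Trofimov, 1976; Gilmore et al., 1985). *Let $S$ be a spanning tree of $G_\sigma$ with minimum branch weight. Composing $\sigma$ with the cycles $\phi_{ij}$ of all branches $\{i,\dots,j\}$ of $S$ gives an optimal tour.*

**Proposition 2.2** (see Park, 1991; Gilmore et al., 1985; Burkard et al., 1998). *These weights satisfy (1). For an interval of $\ell$ edges, the weights of all its subintervals and its cycle $\phi_{ij}$ can be computed in $O(\ell^2)$ time.*

## 3. Two reductions for multitrees

### 3.1. Strands

Consider B-MST on a multitree. Delete the loops, and cut the Eulerian path at every deleted loop and between any two consecutive parallel edges. Each piece is a walk in the underlying tree that never turns back, so it is a simple path. A spanning tree contains no loop and no two parallel edges, so each of its branches lies within one piece. It therefore suffices to solve the following problem.

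An *instance* is a loopless multitree $G=(V,E)$ whose edge set is partitioned into simple paths, called *strands*. A *segment* is a nonempty subpath of a strand. Every segment $I$ has a real weight $w(I)$, and

$$w(I)\ge w(J)+w(K)\qquad\text{whenever $I$ is split into two segments $J$ and $K$.} \tag{2}$$

The *branches* of a set $S\subseteq E$ are the maximal segments contained in $S$, and $w(S)$ is the sum of their weights. We write $w(e)$ for $w(\{e\})$. The task is to find an *optimal tree*, that is, a spanning tree of minimum weight.

An edge $k$ at a leaf is an end edge of its strand. Hence it has at most one neighbour in that strand, which we call its *mate*.

**Observation 3.1.** *Let $S\subseteq E$, and let $k\notin S$ be an edge at a leaf. Then $w(S+k)\ge w(S)+w(k)$, with equality if $k$ has no mate in $S$.*

**Proof:** If $k$ has no mate in $S$, it becomes a new branch. Otherwise it extends one branch of $S$, and (2) applies. □

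To *charge* an edge $k$ with $\lambda$ means to add $\lambda$ to the weight of every segment containing $k$. This preserves (2). It adds $\lambda$ to the weight of the edge sets that contain $k$ and does not affect the others.

Now let $|V|\ge3$. Root the underlying tree at a leaf, let $v$ be the father of a deepest vertex, and let $L$ be the set of sons of $v$. Then $v$ is not the root, and all vertices of $L$ are leaves. For every $u\in L$, choose an edge $e_u$ of minimum weight at $u$, and charge all edges at $u$ with the negative of this minimum. The weights of all spanning trees change by the same amount, and afterwards

$$w(e_u)=0\le w(k)\qquad\text{for every $u\in L$ and every edge $k$ at $u$.} \tag{3}$$

If $e_u$ has a mate, this mate joins $v$ either to another vertex of $L$ or to the father of $v$. We distinguish two cases accordingly.

### 3.2. Merging two leaves

Suppose that for some $u\in L$, the edge $e=e_u$ has a mate $d$ that ends in a vertex $x\in L$. Then $\{e,d\}$ is a whole strand. Construct $G'$ and its weights as follows.

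1. Charge every edge $k\ne e$ at $u$ with $w(d)$.
2. Replace the strand $\{e,d\}$ by a strand consisting of one new edge $h$ from $v$ to $x$, of weight $w(\{e,d\})$. Cut every other strand from $u$ to $x$ into its two edges.
3. Identify $u$ and $x$ to a single leaf $z$.

After step 2 no strand contains both $u$ and $x$, so the strands remain simple paths in step 3. All three steps preserve (2). Thus $G'$ is an instance.

**Lemma 3.2.** *Let $S'$ be an optimal tree of $G'$, and let $k$ be its edge at $z$. Then an optimal tree of $G$ is given by*

$$S=\begin{cases}S'-h+e+d&\text{if $k=h$,}\\ S'+d&\text{if $k$ is an edge of $G$ at $u$,}\\ S'+e&\text{if $k$ is an edge of $G$ at $x$.}\end{cases}$$

**Proof:** The displayed rule is a bijection from the spanning trees of $G'$ onto those spanning trees of $G$ that contain at least one of $e$ and $d$. It preserves weights. In the first case, the branch $\{h\}$ is replaced by the branch $\{e,d\}$ of the same weight. In the other two cases, the added edge is a branch by itself, because its mate is absent. Its weight is $w(d)$ or $w(e)=0$, respectively, which is exactly what $k$ was charged in step 1. The cuts in step 2 have no effect, since neither tree contains both edges of a cut strand.

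It remains to show that some optimal tree of $G$ contains $e$ or $d$. Let $T$ be an optimal tree containing neither, and let $t$ be its edge at $u$. Observation 3.1 and (3) give

$$w(T-t+e)=w(T-t)\le w(T),$$

so $T-t+e$ is optimal as well. □

### 3.3. Pruning the leaves

Suppose now that no $e_u$ with $u\in L$ has a mate ending in $L$. Let $f_u$ be an edge of minimum weight among the edges at $u$ other than $e_u$. If there is no such edge, read $w(f_u)$ as $+\infty$.

Obtain $G'$ by deleting $L$ and shortening the strands accordingly. Then $v$ is a leaf of $G'$. So a segment $I$ of $G'$ contains at most one edge at $v$, and this edge is the mate of at most one $e_u$. We may therefore define

$$w'(I)=\begin{cases}\min\{\,w(I+e_u),\ w(I)+w(f_u)\,\}&\text{if $I$ contains the mate of some $e_u$,}\\ w(I)&\text{otherwise.}\end{cases} \tag{4}$$

These weights satisfy (2). Indeed, let $I$ be split into $J$ and $K$. If $I$ contains the mate of no $e_u$, the three weights are unchanged. Otherwise, say that $K$ contains the mate of $e_u$. Then

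$$w(I+e_u)\ge w(J)+w(K+e_u)\quad\text{and}\quad w(I)+w(f_u)\ge w(J)+w(K)+w(f_u).$$

Taking minima gives $w'(I)\ge w(J)+w'(K)=w'(J)+w'(K)$. Thus $G'$ is an instance.

**Lemma 3.3.** *Let $R$ be an optimal tree of $G'$, and let $I$ be its branch at $v$. Add to $R$ the edges $e_u$ for all $u\in L$, with one exception: if $I$ contains the mate of $e_u$ and the second term of the minimum in (4) is the smaller one, add $f_u$ instead of $e_u$. The result is an optimal tree of $G$.*

**Proof:** Every spanning tree of $G$ extends a spanning tree of $G'$. So it suffices to show, for an arbitrary spanning tree $R$ of $G'$, that the stated rule gives a cheapest extension of $R$ and that this extension has weight $w'(R)$.

Let $g$ be the unique edge of $R$ at $v$. Call a leaf $x\in L$ *free* if $g$ is not the mate of $e_x$. For a free leaf $x$, the mate of $e_x$, if it exists, is parallel to $g$ and hence lies in no spanning tree containing $R$. By Observation 3.1 and (3), adding $e_x$ costs nothing, whatever has been chosen at the other leaves, while adding another edge at $x$ costs at least zero. We may thus attach the free leaves last, by their edges $e_x$ and at no cost. If all leaves in $L$ are free, the cheapest extension has weight $w(R)=w'(R)$.

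Otherwise exactly one leaf $u\in L$ is not free, and $g$ is the mate of $e_u$. Adding $e_u$ to $R$ replaces the branch $I$ by $I+e_u$. Any other edge $k$ at $u$ has no mate in $R$, because the only candidate $g$ is followed at $v$ by $e_u$. Adding $k$ therefore costs $w(k)$, which is smallest for $k=f_u$. Hence the rule makes the best choice at $u$, and the resulting weight is

$$w(R)-w(I)+\min\{\,w(I+e_u),\ w(I)+w(f_u)\,\}=w'(R).\qquad\square$$

## 4. The algorithm for multitrees

The two reductions give the following recursive algorithm.

**(Phase 1).** If $|V|=1$, return the empty set. If $|V|=2$, return an edge of minimum weight. Otherwise choose $v$, $L$ and the edges $e_u$, and establish (3).

**(Phase 2).** If some $e_u$ has a mate ending in $L$, construct $G'$ by merging. Otherwise construct $G'$ by pruning. Compute an optimal tree of $G'$ recursively.

**(Phase 3).** Turn this tree into an optimal tree of $G$ by Lemma 3.2 or Lemma 3.3.

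Since $G'$ has fewer vertices than $G$, correctness follows by induction, and there are at most $|V|$ calls.

We turn to the running time. A strand with $\ell$ edges has at most $\ell^2$ segments, and $\ell<|V|$. Hence there are at most $|V||E|$ segments. We copy their weights into a table once and then update the table in place.

The number of edges never grows, and each call takes $O(|E|)$ time outside the recursion:

- Finding $v$, $L$ and the edges $e_u$ and $f_u$, and forming the graph $G'$, take a constant number of passes over the edges.
- A weight is changed only if its segment contains an edge at a leaf of $G$ or $G'$, and hence an end edge of its strand. A strand with $\ell$ edges has fewer than $2\ell$ such segments, and each is changed a bounded number of times.
- For Phase 3 it suffices to record the edges at the vertices of $L$, the special edges chosen, and the outcomes of the comparisons in (4). The branch $I$ is found in one pass over the edges.

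We have proved the following theorem.

**Theorem 4.1.** *Let $G=(V,E)$ be a multitree whose edges $1,\dots,r$ form a Eulerian path, and let the weights $w_{ij}$ satisfy (1). Then a spanning tree of $G$ with minimum branch weight can be computed in $O(|V||E|)$ time.*

This contains Theorem 5.1 of Burkard et al. (1999). (Its printed statement has the word "multigraph", but its section and its proof concern multitrees.)

As an illustration, let the Eulerian path visit $p,v,u,v,x,v,p$ along edges $a_1,\dots,a_6$ of weights $3,2,0,0,1,0$. Let the strands $\{a_1,a_2\}$, $\{a_3,a_4\}$, $\{a_5,a_6\}$ have weights $6,5,4$, and take $p$ as the root.

The cheapest edge $a_3$ at $u$ has the mate $a_4$, so $u$ and $x$ are merged. The new leaf $z$ has edges $a_2,a_5,h$ of weights $2,1,5$, which are then charged with $-1$. Now $e_z=a_5$ has the mate $a_6$, which leads to $p$, and $f_z=a_2$. Pruning gives $w'(a_1)=3$ and $w'(a_6)=\min\{3,\,0+1\}=1$. So $a_6$ is chosen, Lemma 3.3 adds $a_2$, and Lemma 3.2 adds $a_4$. The optimal tree $\{a_2,a_4,a_6\}$ has weight $2$.

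**Corollary 4.2.** *Let an $n\times n$ matrix $C$ and a permutation $\sigma$ with $m$ subtours be given, such that $(c_{i\sigma(j)})$ is a Monge matrix and $G_\sigma$ is a multitree. Then an optimal tour for $C$ can be computed in $O(mn)$ time.*

**Proof:** The graph $G_\sigma$ has $m$ vertices and $n-1$ edges, and each strand is an interval of fewer than $m$ edges. The algorithm reads only the weights of segments. By Proposition 2.2, applied to each strand, these can be computed in $O(mn)$ total time. Theorem 4.1 then yields an optimal tree. Its branches have $m-1$ edges in total, so their cycles are found in $O(m^2)$ time, and Proposition 2.1 gives the tour. □

## 5. Discussion

We have solved B-MST on multitrees by repeatedly merging or pruning leaves. The Eulerian path was needed only to form the strands, so the algorithm works for any partition of a multitree into simple paths with weights satisfying (2). The weights may also be negative.

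Some restriction on the graph is necessary unless P = NP, since Burkard et al. (1999) showed that B-MST is NP-complete for planar multigraphs. For multistars, Gaikov's bound $O(|V|^2+|E|)$ is better than that of Theorem 4.1 when $|E|$ is much larger than $|V|$. We have neither used nor reproved that bound.
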